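# The Sample Complexity of Detecting Impossible Propensities in Logged Bandit Feedback

Claude

*Autonomous unpublished manuscript*

We determine how many records are needed to detect that a bandit log could not have come from any policy with accurate propensities, when only the selected action's propensity is recorded. Suppose there are $K$ actions and the distribution of (action, propensity) pairs is $\epsilon$-far from every accurate one. We identify thresholds $1=\epsilon_1>\epsilon_2=1/4>\epsilon_3\ge\cdots$ such that $\Theta(K^{1-1/k})$ records are necessary and sufficient whenever $\epsilon_k<\epsilon<\epsilon_{k-1}$. The upper bound needs no model of the failure and no lower bound on the propensities. As $\epsilon\to0$, the exponent is $1-(2/\beta+o(1))\epsilon$, where $\beta=0.2801\ldots$ is Bernstein's constant from approximation theory.

Additional Key Words and Phrases: contextual bandits, data quality, distribution testing

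## 1 INTRODUCTION

Importance-weighted evaluation of a recommendation policy divides each observed reward by a logged propensity. The analyst usually takes this number on trust, since the system that produced it cannot be rerun and the probabilities of the other actions were never stored.

London and Joachims [13] proposed checking such logs with *control variates*. Their Always-Pick-A diagnostic tests, for each action, whether an average importance weight equals one. They prove that it detects a particular form of downstream filtering. With $K$ actions, their false positive bound becomes informative only after at least order $K^2\log K$ records.

These equalities are only some of the constraints that an accurate log obeys. In each context the probabilities must sum to one, and each action has just one probability. The logged propensities must therefore fit together into complete distributions, even though only one piece of each distribution is seen. This raises a question: *how much data does it take to discover that the pieces do not fit, whatever the reason?*

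We answer with matching upper and lower bounds. For every fixed severity, a vanishing fraction of the actions needs to be observed. The exponent of $K$ is a step function of the severity, with infinitely many steps. We characterize all of the steps and find their asymptotic locations.

## 2 PRELIMINARIES

A *system* is a distribution of records $(x,a,p,r)$, consisting of a context $x\in[0,1]$, an action $a\in\mathcal A=\{1,\dots,K\}$, a logged propensity $p\in(0,1]$ and a reward $r$. We observe $n$ independent records. Let $\pi_0(a\mid x)$ be the true conditional probability of the action. The system is *accurate* if $p=\pi_0(a\mid x)$ almost surely. An accurate system need not have full support.

We write $\nu$ for the law of $(a,p)$. For a random vector $X\in[0,1]^K$, let $|X|\triangleq\sum_aX_a$ and define the measure

$$\nu_X(\{a\}\times B)\triangleq\mathbb E[X_a\mathbb 1\{X_a\in B\}].$$

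Taking $P=\pi_0(\cdot\mid x)$ shows that accurate systems produce exactly the laws in $\mathcal H\triangleq\{\nu_P:|P|=1\text{ a.s.}\}$. The *defect* of a system is the total variation distance

$$d(\nu)\triangleq\inf_{\nu^0\in\mathcal H}\mathrm{TV}(\nu,\nu^0).$$

It is the fraction of pairs that must be replaced before some accurate system could have produced them.

A diagnostic may use all four fields of the records. Let $N(K,\epsilon)$ be the least $n$ for which some diagnostic has both of the following properties:

1. Its false positive rate (FPR) is at most $1/3$ on every accurate system.
2. Its false negative rate (FNR) is at most $1/3$ on every system with $d(\nu)\ge\epsilon$.

Orders of growth refer to $K\to\infty$ with $\epsilon\in(0,1)$ fixed.

## 3 WEIGHTED COLLISIONS

Define the importance-weighted measures $\mu_a(dp)\triangleq\nu(\{a\}\times dp)/p$. The mean of the Always-Pick-A statistic, $\frac1n\sum_i\mathbb 1\{a_i=a\}/p_i$, is the total mass of $\mu_a$. If $\nu=\nu_P$, however, then $\mu_a$ is the entire law of $P_a$ on $(0,1]$. Hence $\nu\in\mathcal H$ exactly when the $\mu_a$, completed by atoms at zero, are probability laws that can be coupled to sum to one. This property is called *joint mixability* [22].

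With $o(K)$ records, most of the $\mu_a$ cannot be estimated, so we use aggregates. For an interval $I$ of propensities, let

$$u_a(t)\triangleq\mu_a(I\cap(t,1]),\qquad M_{j,I}(\nu)\triangleq\sum_a\int_0^1u_a(t)^j\,dt.$$

An unbiased estimate $\hat M_{j,I}$ is the average, over all sets of $j$ records, of

$$\mathbb 1\{a_1=\dots=a_j\}\,\mathbb 1\{p_1,\dots,p_j\in I\}\,\frac{\min_ip_i}{p_1\cdots p_j}.\tag{1}$$

The closest earlier diagnostics are those of Li et al. [12] and London and Joachims [13], which test particular mean identities. Jeunen and London [9] show that these do not reveal confounding. Onak and Sun [16] study samples that come with their probabilities, and take the probabilities to be correct. Without action labels, the law of an accurate propensity is a *structural distribution* [18]. We know of no earlier sample complexity bound for testing membership in $\mathcal H$.

Several of our tools are borrowed. Collision estimates of power sums have sample complexity $K^{1-1/k}$ [1], and moment matching gives lower bounds of that form [19]. The duality between moment matching and polynomial approximation is standard in functional estimation and tolerant testing [5, 6, 10, 11]. In particular, Cai and Low [5] obtained Bernstein's constant in estimating the $\ell_1$ norm of a Gaussian mean. Separating large from small items and shifting quantiles come from bin packing [7], which has also been studied under weighted sampling [2]. The new step is to reduce all the constraints defining $\mathcal H$ to one approximation problem, without losing a constant factor in $\epsilon$.

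## 4 SUMMARY OF THEORETICAL CONTRIBUTIONS

For $s\in(0,1]$ and $\eta\ge0$, call a polynomial $Q$ *$(s,\eta)$-admissible* if

$$Q(u)\le\min\{s,u\}\ \text{ for all }u\ge0,\qquad Q(u)\ge(1-\eta/s)\min\{s,u\}\ \text{ for }u\in[0,1].\tag{2}$$

These conditions force $Q(0)=0$. Let $\eta_k(s)$ be the infimum of the $\eta$ for which such a polynomial of degree at most $k$ exists. The zero polynomial shows that $\eta_k(s)\le s$. Our thresholds are

$$\epsilon_k\triangleq\sup_{s\in(0,1]}\eta_k(s).$$

**Theorem 1.** *For every $k\ge2$ and every $\epsilon\in(\epsilon_k,\epsilon_{k-1})$,*

$$N(K,\epsilon)=\Theta\big(K^{1-1/k}\big).$$

*Moreover, $\epsilon_1=1$, $\epsilon_2=1/4$, $\epsilon_3\le5/27$, and $k\epsilon_k\to\beta/2$, where $\beta$ is Bernstein's constant.*

Thus a defect of $0.3$ takes $\Theta(K^{1/2})$ records to detect, and a defect of $0.2$ takes $\Theta(K^{2/3})$. As $\epsilon\to0$, the exponent is $1-(7.138\ldots+o(1))\epsilon$. In contrast, testing against a known uniform policy takes $\Theta(K^{1/2})$ records at every fixed distance [17].

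The difficulty does not come from insufficient support. The same first-order expansion of the exponent holds when all propensities are $\Omega(1/K)$ and every Always-Pick-A mean is exactly one.

Theorem 1 combines an upper bound (Proposition 2), a lower bound (Proposition 3) and an analysis of the thresholds (Proposition 4). These are stated and proved in the appendices.

## 5 EXAMPLES

*A defect that the mean tests miss.* Let $K=2$, and give each action mass $0.32$ at $p=0.4$ and mass $0.18$ at $p=0.9$. Both Always-Pick-A means equal one. An accurate two-action policy logs the value $0.4$ with probability at most $0.4$, whereas this system does so with probability $0.64$. Hence $d(\nu)\ge0.24$.

*The first step.* Compare a uniform policy on $m\ll K$ actions with a faulty system that also always logs $p=1/m$. The faulty system spreads half of its records over $m/4$ actions and the other half over all remaining actions. The two have nearly the same rate of pairwise collisions. Yet the popular actions occur twice as often as their propensities permit, so a quarter of the records must be replaced.

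*The source of Bernstein's constant.* Suppose the log implies that a default action is available in half of the contexts, and every other action $a$ is available in a fraction $u_a$ of contexts, with propensity $p_0$. The contexts without the default must be filled by the other actions, so

$$p_0\sum_a\min\{1/2,u_a\}\ge1/2.$$

Collisions reveal only polynomials in the $u_a$, and polynomials approximate the kink at $1/2$ slowly.

## 6 CONCLUSIONS AND FUTURE WORK

Any fixed defect can be detected from a log in which most actions never appear, and the exponent is determined by the approximation problem (2). Our results concern sample size. The constants grow rapidly as $\epsilon$ approaches zero or a threshold, and we make no claim about running time. A practical diagnostic, and the order of $N(K,\epsilon)$ exactly at the thresholds, remain open.

## REFERENCES

[1] J. Acharya, A. Orlitsky, A. Suresh, and H. Tyagi. 2017. Estimating Rényi Entropy of Discrete Distributions. *IEEE Transactions on Information Theory* 63.

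[2] T. Batu, P. Berenbrink, and C. Sohler. 2009. A Sublinear-Time Approximation Scheme for Bin Packing. *Theoretical Computer Science* 410.

[3] S. Bernstein. 1914. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica* 37.

[4] S. Bernstein. 1938. On the Best Approximation of $|x-c|^p$. *Doklady Akademii Nauk SSSR* 18.

[5] T. Cai and M. Low. 2011. Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional. *Annals of Statistics* 39.

[6] C. Canonne, A. Jain, G. Kamath, and J. Li. 2022. The Price of Tolerance in Distribution Testing. In *Conference on Learning Theory*.

[7] W. Fernandez de la Vega and G. Lueker. 1981. Bin Packing Can Be Solved within $1+\epsilon$ in Linear Time. *Combinatorica* 1.

[8] W. Hoeffding. 1948. A Class of Statistics with Asymptotically Normal Distribution. *Annals of Mathematical Statistics* 19.

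[9] O. Jeunen and B. London. 2023. Offline Recommender System Evaluation under Unobserved Confounding. arXiv:2309.04222.

[10] L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. 2025. Testing Imprecise Hypotheses. arXiv:2510.20717.

[11] O. Lepski, A. Nemirovski, and V. Spokoiny. 1999. On Estimation of the $L_r$ Norm of a Regression Function. *Probability Theory and Related Fields* 113.

[12] L. Li, S. Chen, J. Kleban, and A. Gupta. 2015. Counterfactual Estimation and Optimization of Click Metrics in Search Engines: A Case Study. In *International Conference on World Wide Web*.

[13] B. London and T. Joachims. 2022. Control Variate Diagnostics for Detecting Problems in Logged Bandit Feedback. In *CONSEQUENCES+REVEAL Workshop, RecSys*.

[14] W. Madow. 1949. On the Theory of Systematic Sampling, II. *Annals of Mathematical Statistics* 20.

[15] P. Massart. 1990. The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality. *Annals of Probability* 18.

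[16] K. Onak and X. Sun. 2018. Probability-Revealing Samples. In *Artificial Intelligence and Statistics*.

[17] L. Paninski. 2008. A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data. *IEEE Transactions on Information Theory* 54.

[18] J. Pitman and M. Yor. 1996. Random Discrete Distributions Derived from Self-Similar Random Sets. *Electronic Journal of Probability* 1.

[19] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. 2009. Strong Lower Bounds for Approximating Distribution Support Size and the Distinct Elements Problem. *SIAM Journal on Computing* 39.

[20] V. Strassen. 1965. The Existence of Probability Measures with Given Marginals. *Annals of Mathematical Statistics* 36.

[21] R. Varga and A. Carpenter. 1987. On a Conjecture of S. Bernstein in Approximation Theory. *Mathematics of the USSR-Sbornik* 57.

[22] B. Wang and R. Wang. 2016. Joint Mixability. *Mathematics of Operations Research* 41.

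## A WHAT THE DEFECT MEASURES

A positive defect proves that some propensities are wrong. The converse fails, but no diagnostic can guarantee detection at zero defect. To state this, define the *scrambled system* of $\nu$ to have pairs drawn from $\nu$, independent uniform contexts, and zero rewards. The following result is proved in Appendix D.1.

**Proposition 1.**

(a) *Every system satisfies $\Pr\{p\ne\pi_0(a\mid x)\}\ge d(\nu)$.*

(b) *Let $P$ be a random probability vector. Suppose a diagnostic has FPR at most $\alpha$ on all accurate systems whose policies take values in the support of $P$. Then it rejects the scrambled system of $\nu$ with probability at most $\alpha+n\,\mathrm{TV}(\nu,\nu_P)$.*

## B DETECTING AN ARBITRARY DEFECT

Fix $k\ge2$ and $\epsilon>\epsilon_k$. Choose $\gamma>0$ such that $1/\gamma$ is an integer and $12\gamma<\epsilon-\epsilon_k$. Let

$$\tau\triangleq\gamma/K,\qquad I_\ell\triangleq(\tau,\gamma^{\ell+1}]\quad\text{for }\ell=1,\dots,1/\gamma.$$

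Some of these intervals may be empty. For a signed measure $\sigma$, let $\|\sigma\|_*$ be the supremum of $|\sigma(\mathcal A\times I)|$ and $|\sigma(\{a\}\times I)|$ over all actions $a$ and intervals $I$. Let $\hat\nu$ be the empirical law of the pairs.

**Diagnostic 1.** *Given a tolerance $\zeta>0$, accept the log if some $\nu^0\in\mathcal H$ satisfies*

$$\|\hat\nu-\nu^0\|_*\le\zeta\quad\text{and}\quad|\hat M_{j,I_\ell}-M_{j,I_\ell}(\nu^0)|\le2\zeta\quad\text{for all }1\le j\le k,\ 1\le\ell\le1/\gamma.$$

*Otherwise, reject.*

The acceptance region is a projection of a Borel set, so it is universally measurable. We bound the error rates in Appendix D.2.

**Proposition 2.** *There are $\zeta,C>0$, depending only on $k$ and $\gamma$, for which Diagnostic 1 has the following guarantees whenever $K\ge1/\gamma$ and $n\ge k$.*

- ***FPR**: An accurate system is rejected with probability at most $CK^{1-1/k}/n$.*
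- ***FNR**: A system with $d(\nu)\ge\epsilon$ is accepted with probability at most $CK^{1-1/k}/n$.*

## C LIMITS OF DETECTION

Below $\epsilon_k$, a diagnostic needs enough data to see collisions of $k+1$ records. Let $E_k(c)$ be the error of best uniform approximation of $|x-c|$ on $[-1,1]$ by polynomials of degree at most $k$. The next result is proved in Appendix D.3.

**Proposition 3.** *Let $k\ge1$.*

(a) *If $\epsilon<\epsilon_k$, then $N(K,\epsilon)=\Omega(K^{1-1/(k+1)})$.*

(b) *If $\epsilon<E_k(0)/2$, then for some $c>0$ independent of $K$, the same bound holds even if all systems are promised to have $p\ge c/K$ and every Always-Pick-A mean equal to one.*

### C.1 Locating the Thresholds

Bernstein [3, 4] proved that, for each fixed $c\in(-1,1)$,

$$\lim_{k\to\infty}kE_k(c)=\beta\sqrt{1-c^2},\tag{3}$$

where $\beta=0.28016\ldots$ [21]. Problem (2) is more demanding, since it involves relative error, a constraint on the whole half-line, and a supremum over $s$. Appendix D.4 shows that these demands cost nothing to first order.

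**Proposition 4.** *We have $\epsilon_1=1$, $\epsilon_2=1/4$, $\epsilon_3\le5/27$ and $\lim_kk\epsilon_k=\beta/2$.*

In particular, $\epsilon_k\sim E_k(0)/2$. So under the promise in Proposition 3(b), the upper and lower exponents are still both $1-(2/\beta+o(1))\epsilon$.

## D DEFERRED PROOFS

### D.1 Proof of Proposition 1

For (a), the pair $(a,\pi_0(a\mid x))$ has a law in $\mathcal H$, and it equals $(a,p)$ unless the propensity is wrong.

For (b), divide $[0,1]$ into $L$ equal cells, and use an independent copy of $P$ as the policy on each cell. Take uniform contexts, correctly logged propensities and zero rewards. Every realization is an accurate system.

Average over these realizations. Given contexts in distinct cells, the pairs are independent with law $\nu_P$. The sample is therefore within total variation $n^2/L$ of a sample from the scrambled system of $\nu_P$. Let $L\to\infty$, and then replace $\nu_P$ by $\nu$ at a cost of $n\,\mathrm{TV}(\nu,\nu_P)$. □

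### D.2 Proof of Proposition 2

We first show that the statistics concentrate. Then, given an accurate law with nearly the same statistics as $\nu$, we rebuild its probability vectors out of pieces of $\nu$. The following lemma converts such a construction into a bound on the defect.

**Lemma 1.** *If $|X|\le1$ a.s. and $\nu_X\le\nu$, then $d(\nu)\le1-\mathbb E|X|+1/K$.*

*Proof.* A smallest coordinate of $X$ is at most $1/K$. Add $1-|X|$ to it to obtain a probability vector $P$, or set it to zero to obtain $X'$. The measure $\nu_{X'}$ lies below both $\nu$ and $\nu_P$, and has mass at least $\mathbb E|X|-1/K$. □

**Lemma 2.** *For each $\zeta>0$ there is $C=C(k,\gamma,\zeta)$ such that, for every $\nu$, with probability at least $1-CK^{1-1/k}/n$,*

$$\|\hat\nu-\nu\|_*\le\zeta\quad\text{and}\quad|\hat M_{j,I_\ell}-M_{j,I_\ell}(\nu)|\le\zeta\,(1+M_{j,I_\ell}(\nu))\quad\text{for all }j\le k,\ \ell\le1/\gamma.\tag{4}$$

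*Proof.* Apply the Dvoretzky–Kiefer–Wolfowitz inequality [15] to the real variables $p$ and $a+p$. The first condition fails with probability at most $4e^{-n\zeta^2/2}$.

Fix $j$ and $I=I_\ell$, and write $M=M_{j,I}(\nu)$. For a pair $z=(a',p)$, let $w_{a,t}(z)=\mathbb 1\{a'=a,\ p\in I,\ p>t\}/p$. The kernel (1) equals $\sum_a\int_0^1\prod_{i\le j}w_{a,t}(z_i)\,dt$, which has mean $M$. Its conditional mean given $c\ge1$ of its arguments is

$$h_c=\sum_a\int_0^1u_a(t)^{j-c}\prod_{i\le c}w_{a,t}(z_i)\,dt.$$

Weights for different actions have product zero. For $t'\le t$, we have $\mathbb E[w_{a,t}w_{a,t'}]\le u_a(t)/\max\{t,\tau\}$. Therefore

$$\mathbb Eh_c^2\le2\sum_a\int_0^1\frac{u_a(t)^j}{\max\{t,\tau\}^c}\int_0^tu_a(t')^{j-c}\,dt'\,dt\le2M^{2-c/j}\,\tau^{-c(1-1/j)},$$

because Hölder's inequality bounds the inner integral by $t^{c/j}M^{1-c/j}$.

Two random $j$-subsets of the records share exactly $c$ elements with probability at most $(j^2/n)^c$. Expanding the variance over pairs of subsets, as in [8], gives

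$$\operatorname{Var}\hat M_{j,I}\le2(1+M)^2\sum_{c=1}^j\left(\frac{k^2}{n\,\tau^{1-1/k}}\right)^c.$$

If the ratio in parentheses is at most $1/2$, then Chebyshev's inequality and a union bound finish the proof. Otherwise the claim is trivial for large $C$. □

From now on, assume (4) and $\zeta\le1/5$. For a law in $\mathcal H$, we have $u_a\le1$, so $M_{j,I}\le M_{1,I}\le1$. An accurate system is thus accepted, with $\nu^0=\nu$. This proves the FPR bound.

For the FNR bound, suppose the diagnostic accepts with some $\nu^0=\nu_P$. We must show that $d(\nu)<\epsilon$. A superscript $0$ will mark quantities computed from $\nu^0$. Each moment of $\nu$ satisfies $M\le1+2\zeta+\zeta(1+M)$, so $M\le2$. Consequently,

$$\|\nu-\nu^0\|_*\le2\zeta,\qquad|M_{j,I_\ell}(\nu)-M_{j,I_\ell}(\nu^0)|\le5\zeta.\tag{5}$$

The $1/\gamma$ intervals $(\gamma^{\ell+1},\gamma^\ell]$ are disjoint, so one of them has $\nu^0$-mass at most $\gamma$. Fix this $\ell$, and put $\rho=\gamma^\ell$ and $I=I_\ell$. Define the total large and small propensity of $P$ by

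$$R\triangleq\sum_aP_a\mathbb 1\{P_a>\rho\},\qquad G\triangleq\sum_aP_a\mathbb 1\{P_a\in I\}.$$

The coordinates of size at most $\tau$ sum to at most $\gamma$. Hence

$$R+G\le1,\qquad\mathbb E[R+G]\ge1-2\gamma.\tag{6}$$

The next two lemmas construct vectors jointly with $P$, using extra randomness. Both require $\zeta$ to be small in terms of $k$ and $\gamma$ only.

**Lemma 3 (large propensities).** *There is a random vector $Y$ with entries in $\{0\}\cup(\rho,1]$ such that $\nu_Y\le\nu$, $|Y|\le R$ and $\mathbb E|Y|\ge\mathbb ER-3\gamma$.*

*Proof.* Let $\mu$ be the measure $\nu/p$ on $\mathcal A\times(\rho,1]$. Its mass is at most $1/\rho$. On this set $1/p=\int_0^{1/\rho}\mathbb 1\{p<1/y\}\,dy$, so (5) gives $\|\mu-\mu^0\|_*\le2\zeta/\rho$.

Call $a$ *heavy* if $\mu_a((\rho,1])>\gamma^2\rho^2$. Each heavy action forms its own class, and all other actions form one *light* class. There are at most $J=1+\gamma^{-2}\rho^{-3}$ classes. For a class $\mathcal C$, put $F_{\mathcal C}(t)=\mu(\mathcal C\times(\rho,t])$. Treating the light class by subtraction, we obtain

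$$\sup_t|F_{\mathcal C}(t)-F^0_{\mathcal C}(t)|\le\xi\triangleq2J\zeta/\rho.$$

Given $P$, process each coordinate $P_a>\rho$ independently as follows, where $\mathcal C$ is the class of $a$.

1. Draw a rank $z$ uniformly from $[F^0_{\mathcal C}(P_a-),F^0_{\mathcal C}(P_a)]$.
2. Set $z'=z-\xi-V$, where $V$ is uniform on $[0,\gamma]$ for the light class and zero otherwise. Discard the coordinate if $z'\le0$.
3. Set $p'=\min\{t:F_{\mathcal C}(t)\ge z'\}$. Draw $a'$ from the conditional law of the action given propensity $p'$, under $\mu$ restricted to $\mathcal C$.

Since $F_{\mathcal C}(P_a)\ge z-\xi\ge z'$, the value $p'$ exists and $\rho<p'\le P_a$.

Within a class, the expected counting measure of the ranks is Lebesgue measure on $(0,F^0_{\mathcal C}(1)]$. That of the surviving $z'$ therefore has density at most one on $(0,F_{\mathcal C}(1)]$. Its mass is at least $F_{\mathcal C}(1)-2\xi$, less a further $\gamma$ for the light class. Step 3 maps Lebesgue measure on $(0,F_{\mathcal C}(1)]$ to the restriction of $\mu$.

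So the expected counting measure of all pairs $(a',p')$ lies below $\mu$, and misses mass at most $2J\xi+\gamma$. For small $\zeta$, it follows that

$$\mathbb E\sum p'\ge\nu\{p>\rho\}-2J\xi-\gamma\ge\mathbb ER-2\zeta-2J\xi-\gamma\ge\mathbb ER-2\gamma.$$

Only a light action can be produced twice. Given $P$ and the ranks, the light values $z'$ are independent with densities at most $1/\gamma$. Each thus produces any specified action with probability at most $\gamma\rho^2$. There are at most $1/\rho$ of them, so a repetition has probability at most $\gamma$.

If there is a repetition, set $Y=0$. Otherwise set $Y_{a'}=p'$ for each pair produced, and set the other coordinates to zero. Since $\sum p'\le R\le1$, this loses at most $\gamma$ in expectation. □

**Lemma 4 (small propensities).** *There is a random vector $Z$ with entries in $\{0\}\cup I$ such that $\nu_Z\le\nu$, $|Z|\le G$ and $\mathbb E|Z|\ge\mathbb EG-\epsilon_k-5\gamma$.*

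*Proof.* For $s\in[0,1]$, define

$$\Lambda(s)\triangleq\sum_a\int_0^1\min\{s,u_a(t)\}\,dt,\qquad L(s)\triangleq\min\{s,\Lambda^0(s)\}.$$

Any event $\mathcal E$ of probability $s$ satisfies

$$\mathbb E[G\mathbb 1_{\mathcal E}]=\sum_a\int_0^1\Pr\{\mathcal E,\ P_a\in I,\ P_a>t\}\,dt\le L(s),\tag{7}$$

where we also used $G\le1$.

For each $s\in\{\gamma,2\gamma,\dots,1\}$, fix an $(s,\theta_s)$-admissible polynomial $Q_s$ of degree at most $k$, with $\theta_s\le\min\{s,\epsilon_k+\gamma\}$. Since $Q_s(0)=0$, the quantity $\sum_a\int Q_s(u_a)$ is a fixed linear combination of $M_{1,I},\dots,M_{k,I}$. For small $\zeta$, conditions (2) and (5), with $u_a^0\le1$, give

$$\Lambda(s)\ge\sum_a\int Q_s(u_a)\ge\sum_a\int Q_s(u^0_a)-\gamma\ge\Big(1-\frac{\theta_s}s\Big)L(s)-\gamma\ge L(s)-\epsilon_k-2\gamma.$$

The function $L$ is concave and nondecreasing, with $0\le L(s)\le s$, so it is 1-Lipschitz. Since $\Lambda$ is nondecreasing,

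$$\Lambda(s)\ge L(s)-\eta\quad\text{for all }s\in[0,1],\qquad\text{where }\eta\triangleq\epsilon_k+3\gamma.\tag{8}$$

Let $q_a(v)$ be the length of $\{t>0:u_a(t)>v\}$, and let $U$ be uniform on $(0,1)$. Then $\Pr\{q_a(U)>t\}=\min\{1,u_a(t)\}$. Hence the law of $q_a(U)$ on $(0,1]$ lies below $\mu_a$ restricted to $I$.

Put $W=\sum_aq_a(U)$, so that $\mathbb E[W\mathbb 1\{U\le s\}]=\Lambda(s)$. For any real $t$, take $s=\Pr\{G>t\}$. By (7) and (8),

$$\mathbb E(W-t)_+\ge\Lambda(s)-ts\ge\mathbb E(G-t)_+-\eta.$$

If $\mathbb EG\le\eta$, then $Z=0$ suffices. Otherwise choose $c>0$ with $\mathbb E(G-c)_+=\eta$, and set $G'=\min\{G,c\}$. Then $\mathbb EG'=\mathbb EG-\eta$, and $\mathbb E(G'-t)_+\le\mathbb E(W-t)_+$ for all $t$.

Strassen's theorem [20] states that bounded variables satisfying the last inequality have a coupling with $m\triangleq\mathbb E[W\mid G']\ge G'$. Extend this coupling to $U$ through its conditional law given $W$.

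Given $G'$, draw $U_1,\dots,U_K$ *independently* from the conditional law of $U$. Each $U_a$ is marginally uniform. The sum $\Sigma=\sum_aq_a(U_a)$ has conditional mean $m$. Its terms lie in $[0,\gamma^2]$, so its conditional variance is at most $\gamma^2m$. When $m>0$, we therefore have

$$\mathbb E[(G'-\Sigma)_+\mid G']\le\frac{G'}m\,\mathbb E[(m-\Sigma)_+\mid G']\le\frac{\gamma G'}{\sqrt m}\le\gamma.$$

When $m=0$, the left side is zero.

Obtain $Z$ from $(q_a(U_a))_a$ by zeroing coordinates one at a time until the sum is at most $G$. Then $\nu_Z\le\nu$ and $|Z|\ge\min\{\Sigma,G'\}-\gamma$. Thus $\mathbb E|Z|\ge\mathbb EG-\eta-2\gamma$. □

We can now finish the proof of Proposition 2. Set $X_a=Y_a$ if $Y_a>0$, and $X_a=Z_a$ otherwise. This discards at most $1/\rho$ entries of $Z$, each at most $\gamma\rho$. The measures $\nu_Y$ and $\nu_Z$ occupy disjoint ranges of propensities, so $\nu_X\le\nu$. By (6) and Lemmas 3 and 4, we have $|X|\le1$ and

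$$\mathbb E|X|\ge(1-2\gamma)-3\gamma-(\epsilon_k+5\gamma)-\gamma.$$

Lemma 1 gives $d(\nu)\le\epsilon_k+12\gamma<\epsilon$. □

### D.3 Proof of Proposition 3

We begin by turning the absence of an admissible polynomial into two lists with equal power sums. Write $f(u)=\min\{s,u\}$.

**Lemma 5.** *If $0<\eta<\eta_k(s)$, then there are $B\ge1$ and lists $u^0\in[0,1]^B$ and $u^1\in[0,\infty)^B$ such that*

$$\sum_i(u^0_i)^j=\sum_i(u^1_i)^j\quad(1\le j\le k),\qquad\sum_if(u^1_i)<(1-\eta/s)\sum_if(u^0_i).$$

*If no polynomial of degree at most $k$ satisfies (2) even with its first condition restricted to $[0,1]$, then we can take $u^1\in[0,1]^B$.*

*Proof.* Let $\mathcal D=[0,\infty)$, or $\mathcal D=[0,1]$ for the second claim. Consider the convex cone in $\mathbb R^{k+1}$ generated by

$$(u,\dots,u^k,f(u))\ \text{ for }u\in\mathcal D,\qquad-(u,\dots,u^k,(1-\eta/s)f(u))\ \text{ for }u\in[0,1].$$

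Suppose it does not contain $(0,\dots,0,-1)$. Then some nonzero linear functional is nonnegative on the cone and nonpositive at that point. This gives $b\ge0$ and a polynomial $Q$ of degree at most $k$, not both zero, with $Q\le bf$ on $\mathcal D$ and $Q\ge b(1-\eta/s)f$ on $[0,1]$. If $b=0$, then $Q$ vanishes on $[0,1]$, which is impossible. If $b>0$, then $Q/b$ contradicts the hypothesis.

So the cone contains that point. Equivalently, there are finitely supported nonnegative measures $\sigma^0$ on $[0,1]$ and $\sigma^1$ on $\mathcal D$ that satisfy the conclusion with integrals in place of sums.

To make the weights rational, fix distinct $y_1,\dots,y_k\in(0,1)$ and add $\xi\sum_i\delta_{y_i}$ to both measures. Take $\xi>0$ rational and small enough to preserve the strict inequality. The map $y\mapsto(\sum_iy_i^j)_{j\le k}$ is locally invertible, because its Jacobian is a nonzero multiple of a Vandermonde determinant.

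Replace the original weights by sufficiently close rationals, and move the added atoms of $\sigma^1$ slightly to restore equality of moments. The strict inequality persists. Finally, clear denominators and pad the shorter list with zeros. □

*The construction.* For (a), choose $s$ and $\eta$ with $\epsilon<\eta<\eta_k(s)$, and take the lists from Lemma 5. Reserve one action $\star$, and form $D=\lfloor(K-1)/B\rfloor$ blocks of $B$ other actions. Set

$$p_0\triangleq\frac s{D\sum_if(u_i^0)}=\Theta(1/K),\qquad m\triangleq p_0D\sum_iu^0_i=p_0D\sum_iu^1_i.$$

Since $f(u)\le u\le f(u)/s$ on $[0,1]$, we have $s\le m\le1$. Write $m=s+(1-s)g$ with $g\in[0,1]$, taking $g=1$ if $s=1$.

For $b\in\{0,1\}$, assign an independent uniformly random permutation of $u^b$ to each block. Write $u_a^b$ for the value given to action $a$, with value zero outside the blocks. Let $\nu^b$ put mass $p_0u^b_a$ on $(a,p_0)$. If $g<1$, it puts the remaining mass $(1-s)(1-g)$ on $(\star,1-g)$.

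*Every $\nu^0$ is almost accurate.* Given numbers $w_a\in[0,1]$, there is a random set with inclusion probabilities $w_a$ and size at most $1+\sum_aw_a$. To obtain it, lay intervals of lengths $w_a$ end to end and select those hit by a uniformly shifted integer grid [14]. Define $X$ by giving value $p_0$ to the members of such a set, chosen as follows:

- With probability $s$, use $w_a=f(u_a^0)/s$. Here $p_0\sum_aw_a=1$.
- With probability $1-s$, use $w_a=(u_a^0-s)_+/(1-s)$, and set $X_\star=1-g$. Here $p_0\sum_aw_a=g$.

All other coordinates are zero. Then $\nu_X=\nu^0$ and $|X|\le1+p_0$. If $|X|>1$, zero one selected coordinate. Then raise a smallest coordinate to obtain a probability vector $P$. As in Lemma 1,

$$\mathrm{TV}(\nu^0,\nu_P)\le p_0+1/K.\tag{9}$$

*Every $\nu^1$ has a large defect.* Define

$$\mathcal B=\{a:u^1_a>s\},\qquad\lambda=p_0|\mathcal B|,\qquad\Lambda=p_0\sum_af(u_a^1).$$

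Lemma 5 gives $s\lambda\le\Lambda<s-\eta$, so $\lambda<1$. Let $\phi(a,p_0)=1$ for $a\in\mathcal B$. If $g<1$, let $\phi(\star,1-g)=(\lambda-g)_+/(1-g)$. Set $\phi=0$ elsewhere, so that $0\le\phi\le1$.

Every probability vector $P$ satisfies $\sum_aP_a\phi(a,P_a)\le\lambda$. Indeed, the actions in $\mathcal B$ contribute at most $\lambda$. If $\star$ also contributes, then $P_\star=1-g$, and the total is at most $(\lambda-g)_++\min\{g,\lambda\}=\lambda$. Thus $\phi$ has mean at most $\lambda$ under every law in $\mathcal H$. On the other hand,

$$\int\phi\,d\nu^1=(m-\Lambda+s\lambda)+(1-s)(\lambda-g)_+\ge\lambda+s-\Lambda>\lambda+\eta.\tag{10}$$

Hence $d(\nu^1)\ge\eta>\epsilon$.

*The two mixtures are hard to distinguish.* Both laws give each block mass $m/D$, and they agree outside the blocks. Condition on which block, if any, contains each record.

If a block receives $j\le k$ records, the probability of any sequence of outcomes within it, averaged over its permutation, is a symmetric polynomial of degree at most $j$ in the list entries. By Newton's identities, this probability is the same for $u^0$ and $u^1$. The blocks are conditionally independent. The two mixtures can therefore be coupled to agree unless some block receives $k+1$ records, which has probability at most $n^{k+1}/D^k$.

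Apply a diagnostic with FPR and FNR at most $1/3$ to the scrambled systems. By Proposition 1(b) and (9), it rejects the first mixture with probability at most $1/3+O(n/K)$. It rejects the second with probability at least $2/3$. Hence

$$1/3\le O(n/K)+n^{k+1}/D^k,$$

which proves (a).

*Adding exploration.* For (b), take $s=1/2$ and $\epsilon<\eta<E_k(0)/2$. Here $f(u)=(2u+1-|2u-1|)/4$. A polynomial satisfying (2) on $[0,1]$ would have $|f-Q-\eta/2|\le\eta/2$ there, which implies $E_k(0)\le2\eta$. So none exists. In particular,

$$\eta_k(1/2)\ge E_k(0)/2,\tag{11}$$

and we may run the construction with $u^1\in[0,1]^B$. Each $\mu_a$ now has mass at most one, so $\nu^b=\nu_{X^b}$ for some random vector $X^b$. For $b=0$, use the vector $X$ above.

Choose $0<c<(\eta-\epsilon)/3$. Apply $\psi(p)=(1-c)p+c/K$ to every coordinate, including the zeros, and put $\tilde\nu^b=\nu_{\psi(X^b)}$. These are probability laws with $p\ge c/K$ and all Always-Pick-A means equal to one. We check the three steps again.

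First, $P$ differs from $X$ in at most two coordinates, at which $X$ is $O(1/K)$. So $\mathrm{TV}(\tilde\nu^0,\nu_{\psi(P)})=O(1/K)$. Accurate systems built from $\psi(P)$ satisfy the promise, so Proposition 1(b) applies.

Second, move each nonzero value of $\phi$ from $(a,p)$ to $(a,\psi(p))$. We have $\psi(p_0)|\mathcal B|\le\lambda+c$ and $|\psi(1-g)-(1-g)|\le c$. The new function therefore has mean at most $\lambda+2c$ on $\mathcal H$. By (10) and $\psi(p)\ge(1-c)p$, its mean under $\tilde\nu^1$ is at least $\lambda+\eta-c$. Hence $d(\tilde\nu^1)\ge\eta-3c>\epsilon$.

Third, the probability of each pair within a block is affine in the corresponding list entry. The block masses still agree, as do the laws outside the blocks. The symmetric polynomial argument is therefore unchanged. □

### D.4 Proof of Proposition 4

We keep the notation $f(u)=\min\{s,u\}$, and write $T_m$ for the Chebyshev polynomial of degree $m$.

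*Small degrees.* An admissible linear polynomial vanishes at zero and is bounded above on $[0,\infty)$, so it is nonpositive there. Thus $\eta_1(s)=s$ and $\epsilon_1=1$.

For $s\ge1/3$, the quadratic $u-u^2/(4s)$ is at most $f$ on $[0,\infty)$ and at least $3f/4$ on $[0,3s]$. So $\eta_2(s)\le s/4$. For $s\le1/3$, the quadratic $3s(u-3u^2/4)$ is at most $f$ on $[0,\infty)$ and at least $9sf/4$ on $[0,1]$. So $\eta_2(s)\le s(1-9s/4)\le1/9$. At $s=1$, any admissible quadratic has $4Q(1)=Q(2)+2Q'(0)\le3$, which forces $\eta\ge1/4$. Thus $\epsilon_2=1/4$.

For $s\ge1/2$, the cubic $u-4u^3/(27s^2)$ is at most $f$ on $[0,\infty)$ and at least $22f/27$ on $[0,2s]$. Together with the quadratic bounds for $s\le1/2$, this gives $\epsilon_3\le5/27$.

*The limit.* Equations (3) and (11) give $\liminf_kk\epsilon_k\ge\beta/2$. For the upper bound, we treat fixed $s$ and small $s$ separately.

**Lemma 6.** *For fixed $s\in(0,1]$, $\limsup_kk\eta_k(s)\le\beta/2$.*

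*Proof.* Fix $b\in(1,2)$, and let $m=\lceil\sqrt k\rceil$. In the variable $x=2u/b-1$, the function $f$ is an affine function minus $\frac b4|x-(2s/b-1)|$. By (3), shifting a best approximation downward gives a polynomial $Q_0$ of degree at most $k-m$ with

$$0\le f-Q_0\le e_k\ \text{ on }[0,b],\qquad e_k=(b\beta/2+o(1))/k.$$

To control the relative error near zero, use the polynomial

$$\Phi(u)=\Pr\{\mathrm{Binomial}(m,u/b)\ge ms/b^2\},$$

which has degree at most $m$. On $[0,b]$, Markov's inequality gives $\Phi\le\min\{1,bu/s\}\le bf/s$. On $[s,b]$, Hoeffding's inequality gives $1-\Phi\le k^{-2}$ for large $k$.

Set $Q_1=\Phi Q_0+(1-\Phi)u$. Since $f-Q_1=\Phi(f-Q_0)-(1-\Phi)(u-s)_+$, we have, for large $k$,

$$-k^{-2}u\le f-Q_1\le be_kf/s\quad\text{and}\quad|Q_1|\le2\qquad\text{on }[0,b].$$

To control the rest of the half-line, set

$$Q(u)=Q_1(u)-k^{-2}u\,\big(2+T_{k-1}(2u-1)\big).$$

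This polynomial has degree at most $k$, and $Q\le f$ on $[0,b]$. On $[0,1]$ we have $u\le f/s$, so $f-Q\le(be_k+3k^{-2})f/s$.

For $u\ge b$, put $y=2u/b-1\ge1$. A polynomial of degree at most $k$ bounded by one on $[-1,1]$ is at most $T_k(y)$ at $y$. With the Chebyshev recurrence, this gives $Q_1(u)\le2T_k(y)\le8uT_{k-1}(y)$.

All roots $u_i$ of $T_{k-1}(2u-1)$ lie in $(0,1)$, and $u-u_i\ge b(u/b-u_i)>0$. Hence $T_{k-1}(2u-1)\ge b^{k-1}T_{k-1}(y)$. It follows that $Q(u)\le0$ once $b^{k-1}\ge8k^2$.

Thus $\eta_k(s)\le be_k+3k^{-2}$ for large $k$. Letting $b\downarrow1$ proves the lemma. □

**Lemma 7.** *There is an absolute constant $C$ such that $\eta_k(s)\le C\sqrt s/k$ for all $s\le1/4$ and $k\ge9$.*

*Proof.* Let $m$ be the largest odd integer at most $k/3$, and put $\sigma=\sqrt s$. If $\sigma\le1/m$, then $\eta_k(s)\le s\le\sigma/m$. Assume that $\sigma>1/m$.

We use the Jackson-type kernel $F(x)=(2T_m(x/2)/(mx))^6$, an even nonnegative polynomial. From $|T_m(x/2)|=|\sin(m\arcsin(x/2))|$, we get

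$$F(x)\le\min\{1,(2/(m|x|))^6\}\ \text{ for }|x|\le2,\qquad F(x)\ge(2/\pi)^6\ \text{ for }|x|\le1/m.$$

The function $J(v)=F(\sqrt v-\sigma)+F(\sqrt v+\sigma)$ is a polynomial of degree at most $3(m-1)$, and is nonnegative on $[0,\infty)$. Substituting $v=y^2$ gives

$$A\triangleq\int_0^1J(v)\,dv=\int_{-1}^12|y|F(y-\sigma)\,dy=\Omega(\sigma/m).$$

Similarly, with $x=y-\sigma$,

$$\int_0^1|v-s|J(v)\,dv\le\int_{-2}^22|x|(|x|+2\sigma)^2F(x)\,dx=O(\sigma^2m^{-2}+m^{-4}).$$

A variable $V$ with density $J/A$ on $[0,1]$ therefore has $\theta\triangleq\mathbb E|V-s|=O(\sigma/m)$.

The polynomial $Q_1(u)=u-A^{-1}\int_0^u(u-v)J(v)\,dv$ has degree at most $k$. It equals $\mathbb E\min\{u,V\}$ on $[0,1]$, and is at most this quantity for $u>1$. For all $u,v\ge0$,

$$|\min\{u,v\}-f(u)|\le f(u)\,|v-s|/s.$$

Hence $Q_1/(1+\theta/s)$ is $(s,2\theta)$-admissible. □

It remains to make the bound uniform in $s$. If $Q$ is $(s,\eta)$-admissible and $s\le s'\le1$, then $(s'/s)Q(us/s')$ is $(s',\eta s'/s)$-admissible. Thus $\eta_k(s')\le(s'/s)\eta_k(s)$.

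Choose $s_0\in(0,1/4]$ with $C\sqrt{s_0}\le\beta/2$. Lemma 7 then handles all $s\le s_0$. For any $b>1$, cover $[s_0,1]$ by finitely many intervals $[s_i,bs_i]$, and apply Lemma 6 at each $s_i$. This gives $\limsup_kk\epsilon_k\le b\beta/2$. Letting $b\downarrow1$ completes the proof. □
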